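# Sharp Time-Scale Separation for Stochastic Min-Max Optimization Based on Normalized Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized momentum methods move the two players of a minimax problem at fixed speeds $\mu_x$ and $\mu_y$. The best response of the maximizer can travel $\kappa$ times faster than the minimizer, where $\kappa$ is the condition number, and the existing guarantee for normalized Hessian-corrected momentum accordingly requires $\mu_y\ge 6\kappa\mu_x$. We show that a strongly concave maximizer does not need to keep up with its best response. Every ratio $\mu_y/\mu_x>\sqrt{2\kappa}$ gives global convergence at rate $\mathcal O(T^{-1/3})$, while every ratio at most $\sqrt{\kappa-1}$ can fail. When the value function is convex, we determine the threshold exactly. The sufficient condition holds for normalization in arbitrary norms, including sign and spectral updates. It also lowers the high-accuracy sample complexity of the method from $\mathcal O(\kappa^3\varepsilon^{-3})$ to $\mathcal O(\kappa^{3/2}\varepsilon^{-3})$ once a proximal step is added at each end. Under the Polyak–Łojasiewicz (PL) condition, in contrast, a ratio of order $\kappa$ is necessary.

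**Index Terms:** Stochastic minimax optimization, normalized momentum, two-time-scale step sizes, Hessian-vector product, Polyak–Łojasiewicz condition.

## I. Introduction

Robust learning and control lead to problems of the form

$$
\min_{x\in\mathbb R^{M_1}}\max_{y\in\mathbb R^{M_2}}J(x,y),\qquad J(x,y)=\mathbb E_\xi\, Q(x,y;\xi), \tag{1}
$$

where the risk $J$ is observed only through the loss $Q$. Suppose that $J$ is $L_f$-smooth and $\nu$-strongly concave in $y$, and let $\kappa=L_f/\nu$. The goal is a stationary point of the value function $P(x)=\max_yJ(x,y)$. We denote the best response by $y^o(x)$.

Cai, Alghunaim and Sayed [1] solve (1) with a Hessian-corrected momentum method, HCMM-2, that normalizes the momentum of each player separately. Its step sizes are therefore speeds: at every iteration, $x$ travels a distance $\mu_x$ and $y$ travels a distance $\mu_y$. The method becomes a pursuit in which $y$ chases $y^o(x)$. The target can move by $\kappa\mu_x$ per iteration, so the condition $\mu_y\ge6\kappa\mu_x$ in [1] looks unavoidable. It is also costly, because noise limits $\mu_y$ while progress is proportional to $\mu_x$.

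### A. Related works

Time-scale separation has been studied mainly for gradient descent-ascent (GDA), whose updates are linear in the gradient. A learning-rate ratio of order $\kappa^2$ gives global convergence under strong concavity [2] and under the PL condition [3]. Order $\kappa$ is the right ratio for local convergence under strong concavity [4], and Ha [5] showed that order $\kappa^2$ is needed under the PL condition. These results do not transfer to normalized updates. There the effective learning-rate ratio is $\mu_y\|m_x\|/(\mu_x\|m_y\|)$, which can approach both zero and infinity along one trajectory.

Normalized momentum and Hessian correction originate in minimization [6], [7], where $\varepsilon^{-3}$ is the optimal order with stochastic Hessians [8]. For minimax problems, the method of [9] normalizes only the minimizer, whereas [1] normalizes both players. Optimizing the bound in [1] gives $\mathcal O(\kappa^3\varepsilon^{-3})$ samples. Under a different oracle, with mean-square Lipschitz loss gradients and several queries per sample, a large-batch extragradient method attains $\mathcal O(\kappa^{3/2}\varepsilon^{-3})$ [10]. A matching lower bound for that oracle appears in [11].

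To our knowledge, the following question has not been considered.

**Q1:** *How much faster than the minimizer must a normalized maximizer move? Is the answer the same for strongly concave and PL risks?*

Our analysis draws on several earlier ideas. Adding a quadratic function of the gradient to a saddle function goes back to Brayton and Moser [12]; see [13] for a recent use. The cancellation of coupling terms in (7) below is the one behind best-response dynamics in zero-sum games [14]. Our discretization lemma is in the spirit of Robinson's analysis of fictitious play [15] and of compactness arguments for differential inclusions [16]. The proximal step in Corollary 1 follows [3].

### B. Contributions

**Table I.** Ratios $\mu_y/\mu_x$ in the Euclidean setting. Here SC means strongly concave, $\ell$ is the weak-convexity constant in $x$, and $c_0$ is an absolute constant.

| Method | Cost structure | Sufficient ratio | Ratio that can fail |
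|---|---|---|---|
| GDA [2], [4] | Nonconvex–SC | order $\kappa^2$; locally, order $\kappa$ | $o(\kappa)$ |
| GDA [3], [5] | Nonconvex–PL | order $\kappa^2$ | $o(\kappa^2)$ |
| HCMM-2 [1] | Nonconvex–SC or PL | $\ge6\kappa$ | not studied |
| **HCMM-2 (this work)** | Nonconvex–SC | $>\sqrt{2\kappa}$ | $\le\sqrt{\kappa-1}$ |
| **HCMM-2 (this work)** | Nonconvex–SC, $P$ convex | $>\sqrt{\ell/\nu}$ | $\le\sqrt{\ell/\nu}$ |
| **HCMM-2 (this work)** | Nonconvex–PL | as in [1] | $\le c_0\kappa$ |

1) We prove global convergence under the condition
$$\nu\mu_y^2>(\ell+\ell_P)\mu_x^2,$$
where $\ell_P\le\ell$ is the weak-convexity constant of $P$. The condition does not involve the strength of the coupling between the players. It holds in arbitrary norms and is exact in the Euclidean setting when $P$ is convex.

2) We show that the order of the ratio in [1] cannot be improved under the PL condition. The two cost structures are therefore quadratically separated for this algorithm.

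3) We deduce a sample complexity of $\mathcal O(\kappa^{3/2}\varepsilon^{-3})$ for small $\varepsilon$, with each sample queried at a single point.

*Notation and preliminary assumptions:* We write $z=(x,y)$ and $g=(g_x,g_y)=\nabla J(z)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The $\sigma$-algebra $\mathcal F_i$ contains the initial point and all samples used through iteration $i$.

**Assumption 1 (Oracle).** The samples are independent of each other and of the initial point. At every $z$, $\nabla Q(z;\xi)$ and $\nabla^2Q(z;\xi)$ are unbiased for $\nabla J(z)$ and $\nabla^2J(z)$. For some $\sigma,\sigma_h>0$,

$$
\mathbb E\|\nabla Q-\nabla J\|^2\le\sigma^2,\qquad \mathbb E\|\nabla^2Q-\nabla^2J\|^2\le\sigma_h^2. \tag{2}
$$

## II. Algorithm and Potential Function

### A. Normalized Hessian-corrected momentum

Each player has its own norm. We write both as $|\cdot|$, with duals $|\cdot|_*$, and scale them so that $|\cdot|_*\le\|\cdot\|\le|\cdot|$. The scaling can be absorbed into the step sizes.

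Given the momentum $m_i=(m_{x,i},m_{y,i})$, the method chooses

$$
u_i\in\arg\max_{|u|\le1}\langle m_{x,i},u\rangle,\qquad v_i\in\arg\max_{|v|\le1}\langle m_{y,i},v\rangle, \tag{3}
$$

with any measurable rule for ties. It then sets

$$
x_{i+1}=x_i-\mu_xu_i,\qquad y_{i+1}=y_i+\mu_yv_i, \tag{4}
$$

$$
m_{i+1}=(1-\beta)\big[m_i+\nabla^2Q(z_{i+1};\xi_{i+1})(z_{i+1}-z_i)\big]+\beta\nabla Q(z_{i+1};\xi_{i+1}). \tag{5}
$$

We initialize $m_0$ with the average of $\lceil1/\beta\rceil$ stochastic gradients at $z_0$.

For Euclidean norms, (3)–(5) is the HCMM-2 recursion of [1]. The maximum norm gives sign updates [17], and the spectral norm gives orthogonalized updates as in Muon [18]. Throughout, $r=\mu_y/\mu_x$.

### B. Why the maximizer need not keep up

Consider first the noiseless motion $\dot x=-u$, $\dot y=rv$, with $u,v$ chosen as in (3) from the true gradient. Define

$$
\omega(z)=|\nabla_xJ(z)|_*+r|\nabla_yJ(z)|_*. \tag{6}
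$$

We use the following chain rule. If $\varphi$ is convex and $p(t)$ is Lipschitz, then at almost every $t$,
$$\tfrac{d}{dt}\varphi(p(t))=\langle w,\dot p(t)\rangle\quad\text{for every }w\in\partial\varphi(p(t)).$$
Indeed, $t'\mapsto\varphi(p(t'))-\langle w,p(t')\rangle$ is minimized at $t$.

The directions $u,v$ are subgradients of the dual norms. Hence

$$
\dot\omega=\langle u,\dot g_x\rangle+r\langle v,\dot g_y\rangle=-u^\top\nabla^2_{xx}J\,u+r^2v^\top\nabla^2_{yy}J\,v. \tag{7}
$$

The weight $r$ in (6) makes the two mixed terms cancel. We also have $\dot J=-|g_x|_*+r|g_y|_*$. There are two regimes:

- *Pursuit*, where $g_y\ne0$. Here $|v|=1$, so $\dot\omega\le\ell-\nu r^2$. The risk may increase, but $\dot J\le\omega$.
- *Contact*, where $g_y=0$. At almost every such time $\dot g_y=0$, so $\dot\omega=-u^\top\nabla^2P\,u\le\ell_P$. The gradient may grow, but $\dot J=-\omega$.

When $\nu r^2>\ell+\ell_P$, one potential decreases in both regimes. Set

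$$
V=J+\frac{\omega^2}{\alpha},\qquad \alpha=\nu r^2-\ell+\ell_P,\qquad \gamma=\frac{\nu r^2-\ell-\ell_P}{\alpha}\in(0,1]. \tag{8}
$$

Substitution gives $\dot V\le-\gamma\omega$ in each case. Moreover $V\ge P$, because $\alpha\le\nu r^2$ and $P-J\le|g_y|_*^2/(2\nu)$.

The maximizer may thus fall far behind. Whenever it is behind, $\omega$ decreases at a fixed rate, and this pays for any increase in $J$.

## III. Convergence Analysis

### A. Assumptions

**Assumption 2 (Nonconvex strongly-concave).** There are $\nu>0$ and $0\le\ell_P\le\ell$ such that, at all points and for all $u,v$,

$$
u^\top\nabla^2_{xx}J\,u\ge-\ell|u|^2,\qquad v^\top\nabla^2_{yy}J\,v\le-\nu|v|^2,\qquad u^\top\nabla^2P\,u\ge-\ell_P|u|^2. \tag{9}
$$

**Assumption 3 (Lower-boundedness).** $P^\star=\inf_xP(x)>-\infty$.

**Assumption 4 (Lipschitz condition).** In the Euclidean norm, $\nabla J$ is $L_f$-Lipschitz and $\nabla^2J$ is $L_h$-Lipschitz.

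By the implicit function theorem, $\nabla^2P(x)$ is the Schur complement

$$
S(H)=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx} \tag{10}
$$

of $H=\nabla^2J(x,y^o(x))$. Since $S(H)\succeq H_{xx}$, the choice $\ell_P=\ell$ is always valid. For Euclidean norms one may take $\ell=\ell_P=L_f$, so Assumption 2 adds nothing to strong concavity.

### B. Convergence metric

We bound the average of $\mathbb E\,\omega(z_i)$. Since $\|y-y^o(x)\|\le|g_y|_*/\nu$, this also controls the value function:

$$
|\nabla P(x)|_*\le|g_x|_*+\kappa|g_y|_*\le\max\{1,\kappa/r\}\,\omega(z). \tag{11}
$$

Corollary 1 removes the factor $\kappa/r$ at lower-order cost.

### C. Main results

**Theorem 1 (Sufficient ratio).** *Let Assumptions 1–4 hold, and fix $r$ with*

$$
\nu r^2>\ell+\ell_P. \tag{12}
$$

*Let $\bar r=\max\{1,r\}$. Allow $z_0$ to be random, and let $D>0$ satisfy $\mathbb EV(z_0)-P^\star\le D$. Run (3)–(5) with*

$$
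\mu_x=\frac{(D/T)^{2/3}}{\bar r(\sigma\sigma_h)^{1/3}},\qquad\mu_y=r\mu_x,\qquad\beta=\frac{\bar r\sigma_h\mu_x}{\sigma}. \tag{13}
$$

*Then, for all $T\ge T_0$,*

$$
\frac1T\sum_{i=0}^{T-1}\mathbb E\,\omega(z_i)\le\frac{17\bar r}{\gamma}\Big(\frac{D\sigma\sigma_h}{T}\Big)^{1/3}+\frac{C_0}{T^{2/3}}. \tag{14}
$$

*The constants $T_0,C_0$ depend only on $r$, $D$, the constants in the assumptions, and the two normed spaces. For Euclidean norms they are independent of the dimensions.*

See Appendix B for the proof. In the Euclidean setting, every $r>\sqrt{2\kappa}$ satisfies (12). If $\nu>2\ell$, equal step sizes suffice however large $\nabla^2_{xy}J$ is.

**Corollary 1 (Sample complexity).** *Let Assumptions 1–4 hold with Euclidean norms, and let $\Delta>0$ satisfy $P(x_0)-P^\star\le\Delta$. Run HCMM-2 with $r=2\sqrt\kappa$, preceded and followed by one inexact proximal step. For $\varepsilon\le\varepsilon_0$, the output satisfies $\mathbb E\|\nabla P(x_{\rm out})\|\le\varepsilon$ after*

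$$
\mathcal O\big(\kappa^{3/2}\Delta\sigma\sigma_h\,\varepsilon^{-3}\big) \tag{15}
$$

*samples. The implied constant is absolute, and $\varepsilon_0>0$ depends only on $L_f,L_h,\nu,\sigma,\sigma_h,\Delta$ and $\|\nabla J(z_0)\|$.*

The procedure is specified in Appendix C. The exponents in (15) are those obtained in [10] with the other oracle. Our lower-order terms carry larger powers of $\kappa$, so (15) is a high-accuracy statement.

The Hessian correction improves the rate, but condition (12) is sufficient without it.

**Corollary 2 (Plain momentum).** *Delete the Hessian term from (5). Under Assumptions 1–4 and (12), the choices $\mu_x=T^{-3/4}$, $\mu_y=r\mu_x$ and $\beta=T^{-1/2}$ give*
$$\frac1T\sum_{i<T}\mathbb E\,\omega(z_i)=\mathcal O(T^{-1/4}).$$

The next two theorems concern Euclidean norms and an exact oracle, $Q=J$. They hold for every $\beta\in(0,1]$ and are proved in Appendix D.

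**Theorem 2 (Necessary ratio under strong concavity).** *For any $\ell,\nu,L_h>0$, there is a risk on $\mathbb R\times\mathbb R$ that satisfies Assumptions 2–4 with $\ell_P=0$ and $L_f=\ell+\nu$ and has the following property. From a nonempty open set of initial points, HCMM-2 with any step sizes satisfying $\nu\mu_y^2\le\ell\mu_x^2$ gives*
$$|P'(x_i)|=1\ \text{ for all } i,\qquad P(x_i)\to\infty.$$

For convex $P$, the critical ratio is therefore exactly $\sqrt{\ell/\nu}$, and equality fails. For general $P$ it lies between $\sqrt{\ell/\nu}$ and $\sqrt{2\ell/\nu}$. Taking $\ell=L_f-\nu$ gives the entry $\sqrt{\kappa-1}$ in Table I.

**Theorem 3 (Necessary ratio under the PL condition).** *There is an absolute constant $c_0>0$ with the following property. Let $R>0$, $1\le r\le c_0\kappa$ and $0<\mu_x\le c_0R$. Then there is a risk on $\mathbb R^2\times\mathbb R^2$ that satisfies Assumption 4 with $L_h=L_f/R$, as well as*

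$$
\|\nabla_yJ\|^2\ge2\nu(P-J),\qquad P(x)=\frac{\kappa L_f}{16}\|x\|^2. \tag{16}
$$

*From an initial point with $\|x_0\|=R$ and $\|y_0\|=rR$, HCMM-2 on this risk gives $\|\nabla P(x_i)\|=\kappa L_fR/8$ for all $i$.*

The bounds on this instance and its gradient floor do not depend on $\mu_x$, so small step sizes cannot restore a uniform guarantee. Ratios below one are covered by Theorem 2 when $\kappa\ge2$. Theorem 2 of [1] gives an $\mathcal O(T^{-1/3})$ rate for PL risks when $r\ge6\kappa$. The critical PL ratio is thus $\Theta(\kappa)$, even when $P$ is strongly convex.

### D. Proof outline

The calculation in Section II-B cannot be applied one iteration at a time. When a block of the momentum is near zero, its direction can reverse at every step. The resulting error in (7) is as large as the desired decrease, however small the step sizes are.

We instead work over windows of $K$ iterations. Over a window, the momentum follows a linear recursion up to a small perturbation. Lemma 2 shows that this recursion inherits the continuous-time bounds. The perturbation depends mainly on how much the momentum error *changes* during the window, which is much less than the error itself. This is why $K$ affects only the lower-order term in (14).

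## IV. Illustrative Examples

The trajectories behind Theorems 2 and 3 have closed forms, which we give in place of simulations.

### A. An uphill run

Let $f$ be smooth, convex and bounded below, with $f(x)=x$ for $x\ge0$. Set

$$
J(x,y)=f(x)-\tfrac12\big(\sqrt\ell\,x-\sqrt\nu\,y\big)^2. \tag{17}
$$

A quadratic coupling of this form is also used in [11]. When $y$ lags far enough behind $y^o(x)$, the minimizer sees a negative slope although $P'=1$, and it moves uphill. If $r\le\sqrt{\ell/\nu}$, the lag never shrinks, and
$$z_i=z_0+i(\mu_x,\mu_y).$$

### B. A circular chase

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. For $R=1$, let $J=J_0+E$, where

$$
\begin{aligned}
J_0(x,y)&=\tfrac{L_f}{2}\langle x,y\rangle-\nu\|y\|^2,\\
E(x,y)&=\Big(\nu-\frac{L_f\mu_x}{4r}\Big)\,\phi(\|x\|-1)\,\phi(\|y\|-r)\,\big(\|y\|^2-r^2\big).
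\end{aligned} \tag{18}
$$

For small $\mu_x$, the term $E$ removes almost all concavity near the torus $\|x\|=1$, $\|y\|=r$. The PL inequality survives because $\nabla_yJ$ is large there. The decrease in (7) is lost, and the players circle forever.

## V. Conclusion

For normalized momentum, the critical speed ratio is $\Theta(\sqrt\kappa)$ under strong concavity and $\Theta(\kappa)$ under the PL condition. Two questions remain. For nonconvex $P$, the exact constant is determined only within a factor $\sqrt2$. For non-Euclidean norms, our proof gives no explicit bound on $T_0$ or $C_0$.

## Appendix A: Basic Lemmas

**Reduction to equal step sizes.** Replace $J(x,y)$ by $J(x,ry)$, and likewise for $Q$. The iterates $(x_i,y_i/r)$ and momenta $(m_{x,i},rm_{y,i})$ then satisfy (3)–(5) with both step sizes equal to $\mu_x$. The quantities $P,\omega,V,\ell,\ell_P$ are unchanged, and the other constants may be taken as

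$$
(\nu,L_f,L_h,\sigma,\sigma_h)\ \longmapsto\ (r^2\nu,\ \bar r^2L_f,\ \bar r^3L_h,\ \bar r\sigma,\ \bar r^2\sigma_h). \tag{19}
$$

In Appendices A and B we therefore assume $r=1$, $\mu_x=\mu_y=\mu$ and $\nu>\ell+\ell_P$. The letter $C$ and the $\mathcal O$-notation denote constants with the dependence allowed in Theorem 1. In the lemmas, they do not depend on $K,\mu,\beta$ or $T$.

Define $W(p)=|p_x|_*+|p_y|_*$. This function is convex and $\sqrt2$-Lipschitz, and (3) says that $w_i=(u_i,v_i)\in\partial W(m_i)$.

Call a symmetric matrix $H$ *admissible* if $\|H\|\le L_f$ and its diagonal blocks satisfy the first two inequalities in (9). Call it a *contact matrix* if, in addition, $u^\top S(H)u\ge-\ell_P|u|^2$ for all $u$.

**Lemma 1.** *Let $H$ be admissible, let $w=(u,v)$ with $|u|,|v|\le1$, and let $d=H(-u,v)$. Then*

$$
\langle w,d\rangle\le\ell-\nu|v|^2. \tag{20}
$$

*If $H$ is a contact matrix, then also*

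$$
\langle w,d\rangle\le\ell_P+(2L_f/\nu)\|d_y\|. \tag{21}
$$

**Proof:** By symmetry, $\langle w,d\rangle=-u^\top H_{xx}u+v^\top H_{yy}v$, which gives (20). Substituting $v=H_{yy}^{-1}(H_{yx}u+d_y)$ yields
$$
\langle w,d\rangle=-u^\top S(H)u+2d_y^\top H_{yy}^{-1}H_{yx}u+d_y^\top H_{yy}^{-1}d_y.
$$
The last term is nonpositive, and $\|H_{yy}^{-1}\|\le1/\nu$. This gives (21). ∎

**Lemma 2 (Linear window).** *For every $\theta>0$ there is $\chi\ge1$ with the following property. Let $H$ be admissible and $K\ge\chi$. Suppose that $W(p_0)\ge\chi$ and, for $0\le k<K$,*

$$
p_{k+1}=p_k+\tfrac1KH(-u_k,v_k),\qquad w_k=(u_k,v_k)\in\partial W(p_k+\zeta_k),\qquad\|\zeta_k\|\le1/\chi.
$$

*(a) If $|p_{y,0}|_*\ge2L_f$, then $W(p_K)-W(p_0)\le\ell-\nu+\theta$.*

*(b) If $|p_{y,0}|_*<2L_f$ and $H$ is a contact matrix, then $W(p_K)-W(p_0)\le\ell_P+\theta$.*

*For Euclidean norms, $\chi$ is independent of the dimensions.*

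**Proof:** We have $\|p_k-p_j\|\le\sqrt2L_f|k-j|/K$. In case (a), it follows that $|p_{y,k}|_*\ge L_f/2$ throughout.

*Euclidean norms.* Consider a segment $[j,k]$ of indices. Let $t=(k-j)/K$, and let $\bar w=(\bar u,\bar v)$ be the average of $w_j,\dots,w_{k-1}$. Then $p_k-p_j=tH(-\bar u,\bar v)$ and

$$
W(p_k)-W(p_j)=\langle\bar w,p_k-p_j\rangle+R_x+R_y, \tag{22}
$$

where, for either block $\bullet\in\{x,y\}$,
$$
R_\bullet=\|p_{\bullet,k}\|-\|p_{\bullet,j}\|-\langle\bar w_\bullet,p_{\bullet,k}-p_{\bullet,j}\rangle.
$$

For $a\ne0$, every subgradient of the Euclidean norm at a point $a'$ lies within $2\|a-a'\|/\|a\|$ of $a/\|a\|$. Consequently,

$$
\Big\|\frac{p_{\bullet,k}}{\|p_{\bullet,k}\|}-\bar w_\bullet\Big\|\le\frac{C(t+1/\chi)}{\|p_{\bullet,k}\|}. \tag{23}
$$

We obtain two bounds on the remainder:

$$
R_\bullet\le2\|p_{\bullet,k}\|,\qquad R_\bullet\le\frac{Ct(t+1/\chi)}{\|p_{\bullet,k}\|}. \tag{24}
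$$

The first uses $\|\bar w_\bullet\|\le1$. The second uses (23) and the subgradient inequality at $p_{\bullet,k}$.

Call the block with the larger initial norm *large* and the other *small*. For sufficiently large $\chi$, the large block has norm at least $\chi/4$ throughout.

Put $\tau=\chi^{-1/2}$. If the small block ever has norm at most $\tau$, let $j^*$ and $k^*$ be the first and last such indices. Partition $[0,K]$ into $[j^*,k^*]$ and the single steps outside it, omitting $[j^*,k^*]$ if it has length zero. If there are no such indices, use single steps only.

We first sum the remainders over this partition, using (24).

- The large block contributes $\mathcal O(1/\chi)$.
- For the small block, at most two segments end at norm at most $\tau$. Each contributes at most $2\tau$.
- Every other segment is a single step and contributes at most $C/(K\chi\tau)=C\tau/K$ for the small block.

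The total remainder is therefore at most $C\tau$. It remains to sum the inner products in (22).

Suppose the large block is $y$. By (23), $\|\bar v\|\ge1-\mathcal O(1/\chi)$ on every segment. By (20), the sum is at most $\ell-\nu+\mathcal O(1/\chi)$. This suffices for both claims, since $\ell-\nu<0\le\ell_P$.

Suppose the large block is $x$. On a single step starting at $i\ne k^*$, we have $\|p_{y,i}\|>\tau\ge\|\zeta_i\|$, so $\|v_i\|=1$. By (20), that step contributes at most $(\ell-\nu)/K$. In case (a), all steps are of this kind once $\tau<L_f/2$.

In case (b), these steps contribute nonpositive amounts, and the step starting at $k^*$ contributes at most $\ell/K$. By (21), the segment $[j^*,k^*]$ contributes at most
$$
\ell_P+(2L_f/\nu)\|p_{y,k^*}-p_{y,j^*}\|\le\ell_P+4L_f\tau/\nu.
$$
Both claims thus hold with error $\mathcal O(\chi^{-1/2})$, uniformly in the dimensions.

*General norms.* Suppose that one of the claims fails along a sequence of instances with $\chi_n\to\infty$. Let $w^n(t)=w^n_{\lfloor K_nt\rfloor}$ on $[0,1)$, and define
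$$
q^n(t)=\int_0^tH_n(-u^n,v^n)\,dt',\qquad\varphi_n(p)=W(p_0^n+p)-W(p_0^n).
$$
The functions $\varphi_n$ are convex, uniformly Lipschitz, and zero at the origin. After passing to a subsequence, $H_n\to H$, $w^n\to w=(u,v)$ weakly in $L^2$, and $\varphi_n\to\varphi$ locally uniformly.

The matrix $H$ inherits the hypotheses on $H_n$, and $|u|,|v|\le1$ almost everywhere. The paths $q^n$ converge uniformly to a path $q$ with $\dot q=H(-u,v)$.

By hypothesis, $w^n(t)\in\partial\varphi_n(\tilde q^n(t))$, where $\tilde q^n\to q$ uniformly. Integrate the inequality
$$
\varphi_n(p)\ge\varphi_n(\tilde q^n(t))+\langle w^n(t),p-\tilde q^n(t)\rangle
$$
over an arbitrary measurable set and pass to the limit. Letting $p$ range over a countable dense set gives $w(t)\in\partial\varphi(q(t))$ almost everywhere. By the chain rule of Section II-B,

$$
\lim_n\big[W(p^n_{K_n})-W(p_0^n)\big]=\varphi(q(1))=\int_0^1\langle w,\dot q\rangle\,dt. \tag{25}
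$$

Along a further subsequence, one of two alternatives holds.

- *$p^n_{y,0}$ converges to some $\pi$.* The same limit argument gives $v(t)\in\partial|\cdot|_*(\pi+q_y(t))$. Thus $|v(t)|=1$ wherever $\pi+q_y(t)\neq0$. The remaining set is empty in case (a). In case (b), $\dot q_y=0$ almost everywhere on it.
- *$|p^n_{y,0}|_*\to\infty$ and $p^n_{y,0}/|p^n_{y,0}|_*\to\pi$.* Then $\langle\pi,v^n(t)\rangle\to1$ uniformly in $t$. Hence $\langle\pi,v\rangle=1$, and $|v|=1$ almost everywhere.

By Lemma 1, the integrand in (25) is at most $\ell-\nu$ in case (a) and at most $\ell_P$ in case (b). This contradicts the assumed failure. ∎

From now on, fix $\theta=\gamma\alpha/8$, the corresponding $\chi$, and an integer $K\ge\chi$. Define
$$
h=K\mu,\qquad e_i=m_i-g_i,\qquad\delta_i=\max_{0\le k\le K}\|e_{i+k}-e_i\|,
$$
$$
W_i=W(m_i),\qquad\omega_i=W(g_i),\qquad\Omega_i=J(z_i)+W_i^2/\alpha.
$$

**Lemma 3 (Descent over a window).** *There is a constant $C_1$ such that, with $\delta_i'=\delta_i+C_1h(h+\|e_i\|)$, every trajectory of (3)–(4) satisfies*

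$$
\Omega_{i+K}-\Omega_i\le-\tfrac34\gamma hW_i+\sqrt2h\|e_i\|+CW_i\delta_i'+C(h^2+\delta_i^2). \tag{26}
$$

**Proof:** Write $a=|m_{x,i}|_*$, $b=|m_{y,i}|_*$ and $\rho=\sqrt2L_fh+\delta_i$. For $k\le K$, we have $\|z_{i+k}-z_i\|\le\sqrt2h$ and $\|m_{i+k}-m_i\|\le\rho$. Therefore
$$\langle m_{x,i},u_{i+k}\rangle\ge a-2\rho,\qquad \langle m_{y,i},v_{i+k}\rangle\le b.$$
Smoothness and $g_i=m_i-e_i$ give
$$
J(z_{i+K})-J(z_i)\le h(b-a)+2h\rho+\sqrt2h\|e_i\|+L_fh^2.
$$
Since $|W_{i+K}-W_i|\le\sqrt2\rho$, it follows that

$$
\Omega_{i+K}-\Omega_i\le\underbrace{h(b-a)+\tfrac2\alpha W_i(W_{i+K}-W_i)}_{X}+\sqrt2h\|e_i\|+C(h^2+\delta_i^2). \tag{27}
$$

We always have $X+\gamma hW_i\le CW_i(h+\delta_i)$. This proves (26) if $W_i<\chi h$ or $\delta_i'>h/\chi$. Assume that neither holds.

If $b\ge2L_fh$, take $H=\nabla^2J(z_i)$. Otherwise take the contact matrix $H=\nabla^2J(x_i,y^o(x_i))$, and note that
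$$\|y_i-y^o(x_i)\|\le(2L_fh+\|e_i\|)/\nu.$$
In either case, the Lipschitz continuity of the Hessian gives, for a suitable $C_1$ and all $k\le K$,
$$
\|m_{i+k}-m_i-H(z_{i+k}-z_i)\|\le\delta_i'.
$$

Apply Lemma 2 to $p_k=[m_i+H(z_{i+k}-z_i)]/h$. The two cases give
$$
\begin{aligned}
b\ge2L_fh:&\quad W_{i+K}-W_i\le h(\ell-\nu+\theta)+\sqrt2\delta_i',&&b-a\le W_i,\\
b<2L_fh:&\quad W_{i+K}-W_i\le h(\ell_P+\theta)+\sqrt2\delta_i',&&b-a\le-W_i+4L_fh.
\end{aligned}
$$
By (8), $1+2(\ell-\nu)/\alpha=-1+2\ell_P/\alpha=-\gamma$, and $2\theta/\alpha=\gamma/4$. In both cases,
$$X\le-\tfrac34\gamma hW_i+CW_i\delta_i'+Ch^2.$$
Substituting into (27) proves (26). ∎

Both momentum rules will be shown to satisfy

$$
e_{i+1}=(1-\beta)e_i+Z_{i+1}+n_{i+1}, \tag{28}
$$

where $Z_{i+1}$ is $\mathcal F_i$-measurable and
$$\|Z_{i+1}\|\le\bar Z,\qquad \mathbb E[n_{i+1}\mid\mathcal F_i]=0,\qquad \mathbb E[\|n_{i+1}\|^2\mid\mathcal F_i]\le s^2,$$
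with $s\ge\beta\sigma$. Set
$$
\eta^2=\frac{s^2}{\beta}+\frac{\bar Z^2}{\beta^2},\qquad\beta_K=1-(1-\beta)^K,\qquad A_i=\mathbb E\big[\omega_i\|e_i\|^2\big].
$$
The initialization gives $\mathbb E[\|e_0\|^2\mid z_0]\le\beta\sigma^2\le\eta^2$.

**Lemma 4 (Momentum error).** *Under (28), $\mathbb E\|e_i\|^2\le\eta^2$ for all $i$, and*

$$
\mathbb E[\delta_i^2\mid\mathcal F_i]^{1/2}\le\beta_K(\|e_i\|+\eta)+4s\sqrt K, \tag{29}
$$

$$
A_{i+K}\le(1-\beta_K)A_i+\beta_K\eta^2\,\mathbb E\omega_i+2L_fh\eta^2. \tag{30}
$$

**Proof:** Convexity of the squared norm gives
$$\mathbb E[\|e_{i+1}\|^2\mid\mathcal F_i]\le(1-\beta)\|e_i\|^2+\beta\eta^2.$$
This proves the first claim. Iterating it $K$ times gives
$$
\mathbb E[\|e_{i+K}\|^2\mid\mathcal F_i]\le(1-\beta_K)\|e_i\|^2+\beta_K\eta^2.
$$
Together with $\omega_{i+K}\le\omega_i+2L_fh$, this proves (30).

For (29), unroll (28) over $k\le K$ steps. The terms involving $e_i$ and $Z$ contribute at most $\beta_K(\|e_i\|+\bar Z/\beta)$ to $\|e_{i+k}-e_i\|$. By summation by parts, the noise contributes at most
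$$2\max_{k\le K}\Big\|\sum_{j=1}^kn_{i+j}\Big\|.$$
Doob's inequality bounds the conditional $L^2$ norm of this expression by $4s\sqrt K$. ∎

**Lemma 5 (Averaged bound).** *Let*
$$\psi=1+\beta_K/h,\qquad \Xi=\psi\eta+s\sqrt K/h+h.$$
*There is a constant $c\in(0,1]$ such that, whenever $\Xi\le c$ and $\mu T\ge1$,*

$$
\frac1T\sum_{i<T}\mathbb E\omega_i\le\Big(1+\frac KT\Big)\Big[\frac2\gamma\Big(\frac D{\mu T}+3\eta\Big)+C\Big(h+\frac{\psi^2\eta^2h}{\beta_K}+\frac\eta{\mu T}\Big)\Big]. \tag{31}
$$

**Proof:** Let $N=\lceil T/K\rceil$. A bar will denote the expectation averaged over $i=0,K,\dots,(N-1)K$.

Strong concavity and $\alpha\le\nu$ give $J+\omega^2/(2\alpha)\ge P^\star$. Hence $\mathbb E\omega_0^2\le2\alpha D$. Using $|W_i-\omega_i|\le\sqrt2\|e_i\|$ and $\eta\le1$, we obtain
$$
\mathbb E\Omega_0\le P^\star+D+C\eta,\qquad\mathbb E\Omega_i\ge P^\star-2\eta^2/\alpha.
$$

By (29),
$$\mathbb E\delta_i^2\le16\,\Xi^2h^2,\qquad \mathbb E[\delta_i'\mid\mathcal F_i]\le Ch(\psi\|e_i\|+\Xi).$$
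Sum (26) over the $N$ windows and divide by $Nh\ge\mu T$. Since $\psi\eta\le\Xi$, this gives

$$
\tfrac34\gamma(\bar\omega-\sqrt2\eta)\le\frac{D+C\eta}{\mu T}+\sqrt2\eta+C\psi\,\overline{\omega\|e\|}+C\,\Xi(\bar\omega+\eta)+Ch. \tag{32}
$$

Next, sum (30), using $A_0\le\eta^2\mathbb E\omega_0$ and $1/N\le h$. The result is $\bar A\le\eta^2(\bar\omega+Ch/\beta_K)$. By the Cauchy–Schwarz and Young inequalities,
$$
C\psi\,\overline{\omega\|e\|}\le C\psi\sqrt{\bar\omega\bar A}\le C\,\Xi\,\bar\omega+\frac\gamma8\bar\omega+C'\frac{\psi^2\eta^2h}{\beta_K}.
$$

Choose $c$ so that all terms containing $\Xi$ total at most $\frac\gamma8(\bar\omega+\eta)$. Since $\frac74\sqrt2+\frac18<3$, inequality (32) bounds $\bar\omega$ by the square bracket in (31). Finally,
$$\frac1T\sum_{i<T}\mathbb E\omega_i\le(1+K/T)(\bar\omega+2L_fh).\qquad∎$$

## Appendix B: Proof of Theorem 1 and Corollary 2

**Theorem 1.** For recursion (5), relation (28) holds with
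$$
Z_{i+1}=(1-\beta)\big[g_i-g_{i+1}+\nabla^2J(z_{i+1})(z_{i+1}-z_i)\big].
$$
Since $\|z_{i+1}-z_i\|^2\le2\mu^2$, Assumptions 1 and 4 allow
$$\bar Z=L_h\mu^2,\qquad s^2=4\sigma_h^2\mu^2+2\beta^2\sigma^2.$$
With $\beta=\mu\sigma_h/\sigma$, we have
$$
s=\sqrt6\,\sigma_h\mu,\qquad\eta\le\sqrt{6\sigma\sigma_h\mu}+C\mu.
$$

Fix $K\ge\chi$, independently of $T$, so that $s\sqrt K/h=\sqrt6\sigma_h/\sqrt K\le c/2$. Because $\beta\le\beta_K\le K\beta$, both $\psi$ and $h/\beta_K$ are bounded as $T\to\infty$. For all sufficiently large $T$, we therefore have $\beta\le1$, $\Xi\le c$ and $\mu T\ge1$.

Lemma 5 now gives
$$
\frac1T\sum_{i<T}\mathbb E\omega_i\le\frac2\gamma\Big(\frac D{\mu T}+3\sqrt{6\sigma\sigma_h\mu}\Big)+\mathcal O(T^{-2/3}).
$$
For $\mu=(D/T)^{2/3}(\sigma\sigma_h)^{-1/3}$, the first term equals
$$\frac{2(1+3\sqrt6)}\gamma\Big(\frac{D\sigma\sigma_h}{T}\Big)^{1/3},$$
and $2(1+3\sqrt6)<17$. Undoing (19) gives (13) and (14). The dimensions enter only through $\chi$. ∎

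**Corollary 2.** Without the Hessian term, (28) holds with $Z_{i+1}=(1-\beta)(g_i-g_{i+1})$. We may take $\bar Z=\sqrt2L_f\mu$ and $s=\beta\sigma$, so $\eta=\mathcal O(T^{-1/4})$.

Choose $K=\lceil k_0/\beta\rceil$ for a constant $k_0\ge\chi$. Then $\beta_K\in[\frac12,1]$ and $k_0T^{-1/4}\le h\le2k_0T^{-1/4}$. Hence
$$\Xi\le C/k_0+\sigma/\sqrt{k_0}+o(1)\qquad\text{as }T\to\infty.$$
For large fixed $k_0$, Lemma 5 applies for all large $T$. Every term in (31) is then $\mathcal O(T^{-1/4})$. ∎

## Appendix C: Proof of Corollary 1

We return to the original variables and take $\ell=\ell_P=L_f$. With $r=2\sqrt\kappa$, we have $\alpha=4L_f$ and $\gamma=1/2$. Lower-order constants below may depend on the quantities listed for $\varepsilon_0$.

*The proximal step.* Given $\bar z$, let $\hat z$ be the saddle point of $J(x,y)+L_f\|x-\bar x\|^2$. This function is $L_f$-strongly convex in $x$, $\nu$-strongly concave in $y$, and $3L_f$-smooth. Its saddle point satisfies $\hat y=y^o(\hat x)$ and $\nabla P(\hat x)=2L_f(\bar x-\hat x)$.

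Strong monotonicity and the Cauchy–Schwarz inequality give
$$
L_f\|\bar x-\hat x\|^2+\nu\|\bar y-\hat y\|^2\le\frac{\|\nabla_xJ(\bar z)\|^2}{L_f}+\frac{\|\nabla_yJ(\bar z)\|^2}{\nu}\le\frac{\omega(\bar z)^2}{L_f}.
$$
Therefore

$$
\|\nabla P(\hat x)\|\le2\omega(\bar z),\qquad\|\bar z-\hat z\|\le\frac{\omega(\bar z)}{\sqrt{L_f\nu}}. \tag{33}
$$

Since $\hat x$ minimizes $P(x)+L_f\|x-\bar x\|^2$, we also have

$$
V(\hat z)=P(\hat x)+L_f\|\hat x-\bar x\|^2\le P(\bar x). \tag{34}
$$

To approximate $\hat z$, run stochastic GDA on the regularized function from $\bar z$, with common learning rate $t\le\nu/(9L_f^2)$. Each step multiplies the mean-square distance to $\hat z$ by at most $1-t\nu$ and adds at most $t^2\sigma^2$. After $k$ steps, the result $z'$ satisfies

$$
\mathbb E[\|z'-\hat z\|^2\mid\bar z]\le(1-t\nu)^k\|\bar z-\hat z\|^2+t\sigma^2/\nu. \tag{35}
$$

We take $t$ proportional to $\varepsilon^2$ and $k=\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$.

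*The procedure.*

1. Apply the proximal step to the initial point. By smoothness and (33),
$$|V(z')-V(\hat z)|\le C\big(\|z'-\hat z\|+\|z'-\hat z\|^2\big).$$
Thus (34) and (35) give $\mathbb EV(z')-P^\star\le2\Delta$ for small $\varepsilon$.

2. Run HCMM-2 from $z'$ with $D=2\Delta$, and select an iterate $\bar z$ uniformly at random. By Theorem 1, $T=\mathcal O(\kappa^{3/2}\Delta\sigma\sigma_h\varepsilon^{-3})$ iterations, with an absolute constant, give $\mathbb E\omega(\bar z)\le\varepsilon/4$ for small $\varepsilon$.

3. Apply the proximal step to $\bar z$. By (33), its exact solution has $\mathbb E\|\nabla P(\hat x)\|\le\varepsilon/2$. Taking square roots in (35) before averaging over $\bar z$, we can ensure $\mathbb E\|x_{\rm out}-\hat x\|\le\varepsilon/(4\kappa L_f)$.

By (10), $\nabla P$ is $2\kappa L_f$-Lipschitz, so $\mathbb E\|\nabla P(x_{\rm out})\|\le\varepsilon$. The two proximal steps and the initial batch cost $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ samples. This is dominated by (15) for small $\varepsilon$. ∎

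## Appendix D: Proof of Theorems 2 and 3

We use one observation in both proofs. Suppose the oracle is exact, $m_i=g_i$, and $J$ agrees with a single quadratic near both $z_i$ and $z_{i+1}$. Then (5) gives $m_{i+1}=g_{i+1}$ for every $\beta$.

**Theorem 2.** Choose $f'$ smooth and nondecreasing, equal to one on $[0,\infty)$ and to zero far to the left, and set $f(0)=0$. Stretching the transition ensures $f''\le\ell+\nu$ and $|f'''|\le L_h$.

For the risk (17), $P=f$ is convex and bounded below. Also, $\partial^2_{xx}J\ge-\ell$ and $\partial^2_{yy}J=-\nu$. The Hessian is the difference of two positive semidefinite matrices of norm at most $\ell+\nu$, so its norm is at most $\ell+\nu$. Assumptions 2–4 therefore hold.

Let $t_i=\sqrt\ell x_i-\sqrt\nu y_i$, and start in the open set $x_0>0$, $t_0>1/\sqrt\ell$. On this set $J$ is quadratic, and
$$
g_{x,i}=1-\sqrt\ell\,t_i<0,\qquad g_{y,i}=\sqrt\nu\,t_i>0.
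$$
If $m_i=g_i$, then $z_{i+1}=z_i+(\mu_x,\mu_y)$, and
$$t_{i+1}-t_i=\sqrt\ell\mu_x-\sqrt\nu\mu_y\ge0.$$
By induction, the trajectory stays in the set and $m_i=g_i$ for all $i$. Thus $P'(x_i)=1$ and $P(x_i)=x_0+i\mu_x$. ∎

**Theorem 3.** It suffices to treat $R=1$, since the general case follows by passing to $R^2J(z/R)$. We use the risk (18).

*Smoothness.* On the support of $E$, we have $\|x\|\ge\frac12$ and $\frac12\le\|y\|\le\frac32r$. The two cutoff factors and their first three derivatives are bounded by absolute constants. The factor $\|y\|^2-r^2$ and its derivatives are $\mathcal O(r)$ there. Moreover,
$$r\,|\nu-L_f\mu_x/(4r)|\le c_0L_f.$$

We can therefore choose an absolute $c_0\le1/100$ such that $E$ and its first three derivatives have norm at most $L_f/100$. The hypothesis $1\le r\le c_0\kappa$ implies $\kappa\ge100$. Hence
$$\|\nabla^2J\|\le L_f/2+2\nu+L_f/100\le L_f,$$
and $\nabla^2J$ is $L_f$-Lipschitz.

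*The PL inequality.* Let $P_0(x)=\max_yJ_0(x,y)=\kappa L_f\|x\|^2/16$ and $G=\|\nabla_yJ_0\|$. Then $P_0-J_0=G^2/(4\nu)$. On the support of $E$,
$$
G\ge L_f/4-3\nu r\ge L_f/5,\qquad G^2/(4\nu)\ge\kappa L_f/100\ge L_f.
$$
It follows that, on this support,
$$
0<P_0-J\le1.01\,\frac{G^2}{4\nu},\qquad\|\nabla_yJ\|\ge0.95\,G.
$$
The maximizer of $J_0(x,\cdot)$ has $G=0$ and so lies outside the support. Therefore $P=P_0$. The last display proves the PL inequality on the support. Outside it, $J=J_0$ and the inequality is immediate.

*The orbit.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\tau$ be a unit complex number with real part $-\mu_x/2$. Then $|1+\mu_x\tau|=1$ and $-\bar\tau-\mu_x=\tau$.

Near the torus $\|x\|=1$, $\|y\|=r$, the risk is a single quadratic, with
$$
\nabla_xJ=\frac{L_f}2y,\qquad\nabla_yJ=\frac{L_f}2\Big(x-\frac{\mu_x}ry\Big).
$$
At a point with $\|x\|=1$ and $y=-r\tau x$, these become
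$$
\nabla_xJ=-\frac{L_fr}2\tau x,\qquad\nabla_yJ=\frac{L_f}{2r}\tau y.
$$
A normalized step thus multiplies both $x$ and $y$ by $1+\mu_x\tau$, which preserves $\|x\|=1$ and $y=-r\tau x$.

Start from $(1,-r\tau)$. By induction, $m_i=g_i$ and $\|x_i\|=1$ for all $i$. Hence $\|\nabla P(x_i)\|=\kappa L_f/8$. ∎

## References

[1] H. Cai, S. A. Alghunaim, and A. H. Sayed, "Accelerated stochastic min-max optimization based on bias-corrected momentum," arXiv:2406.13041.

[2] T. Lin, C. Jin, and M. I. Jordan, "On gradient descent ascent for nonconvex-concave minimax problems," in *Proc. ICML*, 2020.

[3] J. Yang, A. Orvieto, A. Lucchi, and N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," in *Proc. AISTATS*, 2022.

[4] H. Li, F. Farnia, S. Das, and A. Jadbabaie, "On convergence of gradient descent ascent: A tight local analysis," in *Proc. ICML*, 2022.

[5] J. Ha, "Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games," arXiv:2610.07814, 2026.

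[6] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *Proc. ICML*, 2020.

[7] H. Tran and A. Cutkosky, "Better SGD using second-order momentum," in *Proc. NeurIPS*, 2022.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, "Second-order information in non-convex stochastic optimization: Power and limitations," in *Proc. COLT*, 2020.

[9] Y. Gao and Y. Liu, "An efficient stochastic first-order algorithm for nonconvex–strongly concave minimax optimization beyond Lipschitz smoothness," arXiv:2603.04940, 2026.

[10] H. Zhang, M. Zhang, Z. Xu, and Y. Dai, "Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization," arXiv:2609.21747, 2026.

[11] S. Zhang, Q. Wu, and J. Yang, "Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization," arXiv:2609.35206, 2026.

[12] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks. I," *Quart. Appl. Math.*, vol. 22, 1964.

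[13] B. Ma, N. Xiao, and J. Zhang, "Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization," arXiv:2601.10086, 2026.

[14] J. Hofbauer and S. Sorin, "Best response dynamics for continuous zero-sum games," *Discrete Contin. Dyn. Syst. Ser. B*, vol. 6, 2006.

[15] J. Robinson, "An iterative method of solving a game," *Ann. of Math.*, vol. 54, 1951.

[16] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, 2005.

[17] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[18] K. Jordan et al., "Muon: An optimizer for hidden layers in neural networks," online note, 2024.
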